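\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\mt}{{\mu\otimes[0,1]}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\Argmin}{Argmin}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Convergence of Particle-based Flow Matching\\
by an Elementary Barrier Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Particle-based Flow Matching (FM) computes mean-field games by alternating a
proximal step on trajectories with a regression step on velocity fields. Yu,
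Lee, Xie and Cheng showed that, for optimal control problems, the iteration has
a sublinear rate, and that its proximal step has a linear rate when the costs
are strongly convex. Their proof converts trajectories into a solution of the
continuity equation and converts back by a representation theorem. In this work,
we give a short, self-contained proof that stays with trajectories. One explicit
test function, a finite product of cutoffs around solutions of the ODE, shows
that FM preserves marginal distributions. Both rates then follow from one
convexity inequality. We keep the original constants and allow velocity fields
that are only locally Lipschitz, with no growth condition. The same argument
gives a linear rate when the FM step is retained.
\end{abstract}

\section{Introduction}

Mean-field games (MFGs)~\cite{LL,HMC} model a large population in which each
agent solves a control problem whose cost depends on the distribution of the
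others. Grids are unusable in high dimension, so Yu, Lee, Xie and
Cheng~\cite{YLXC} proposed to work with particles. One iteration of their scheme
improves the trajectories by a proximal step, fits a velocity field to them by
Flow Matching (FM), and replaces them by the flow of that field. Their main
theorem~\cite[Thm.~4.6]{YLXC} gives convergence rates in the optimal control
setting, where the costs do not depend on the population.

The difficulty is to show that replacing the trajectories does not raise the
cost. A single particle may be sent along a very different path, and one has to
prove that the distribution at each time is nevertheless unchanged.
In~\cite{YLXC}, this is done in Eulerian coordinates. The marginals are shown to
form an absolutely continuous curve in Wasserstein space. A velocity is
constructed by the Radon--Nikodym theorem, estimated by the Riesz theorem, and
shown to satisfy the continuity equation. Finally, the representation
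theorem~\cite[Prop.~8.1.8]{AGS} identifies the solution with the pushforward by
the flow. That theorem carries most of the weight: it rests on a comparison
principle, proved by truncating and mollifying the field, solving a backward
transport equation, estimating the gradient of its solution, and removing the
approximations.

In this work, we replace this chain, including the cited theorem, by one
observation. Place finitely many balls around trajectories of the fitted field,
and let their radii grow at the rate of its Lipschitz constant. The field never
points out of their union. Since it is the mean velocity of the original
particles, the union cannot lose their mass. Using ever smaller balls identifies
the marginals.

Our contributions are the following.
\begin{enumerate}
\item We prove marginal preservation directly from the normal equation of the
regression (Lemma~\ref{lem:fm}). The proof needs no PDE uniqueness theorem,
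Wasserstein calculus or mollification, and it neither inverts the flow nor
differentiates it in the initial point.
\item We deduce \cite[Thm.~4.6]{YLXC} in full (Theorem~\ref{thm:main}),
including the existence of the iterates. Apart from basic measure theory and
orthogonal projection, the only result used without proof is the
Cauchy--Lipschitz theorem for ODEs.
\item The linear rate of~\cite{YLXC} concerns the iteration without FM. We also
obtain one for the complete scheme (Corollary~\ref{cor:full}).
\end{enumerate}

\subsection{Related works}

\paragraph{Marginal preservation in flow matching}
FM goes back to~\cite{AV,Lipman,LGL}. The conclusion of Lemma~\ref{lem:fm} is
known: preservation of marginals for general interpolating processes
is~\cite[Thm.~3.3]{LGL}, and the decrease of the dynamic cost appears
in~\cite{Liu}; see also~\cite{HCD}. These arguments go through uniqueness for
the continuity equation. Among recent treatments, \cite[Cor.~E.2]{TSM}
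invokes~\cite[Prop.~8.1.8]{AGS}, while \cite[Prop.~2.1]{HLH} handles globally
Lipschitz fields by mollification and transported test functions. What we
contribute is a different proof.

\paragraph{Uniqueness for the continuity equation}
The classical duality proof is in~\cite[Sec.~8.1]{AGS}. Bonicatto, Del Nin and
Rindler~\cite[Sec.~5]{BDR} give another proof for bounded, autonomous, globally
Lipschitz fields. It covers signed measures and is based on differentiating the
flow in suitable directions. Our argument relies on positivity, which allows a
subsolution to be used in place of a solution of the dual equation. This
principle is classical. We also borrow from the proof
of~\cite[Prop.~8.1.8]{AGS} the idea of comparing measures on the surviving
trajectories first and excluding blow-up afterwards. The ingredient that we have
not seen used for this purpose is the explicit product~\eqref{eq:barrier}.

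\paragraph{Proximal point methods}
The optimization part is standard. Linear convergence of proximal iterations
under strong monotonicity is due to Rockafellar~\cite{Rock}, and
Lemma~\ref{lem:prox} is the usual three-point inequality (see,
e.g.,~\cite{CT}). We include its short proof.

\subsection{Notations}

We fix a Borel probability measure $\mu$ on $\bbR^d$ with finite second moment;
it need not have a density. The Euclidean norm is $|\cdot|$, and
$\|\cdot\|_\mu$, $\|\cdot\|_\mt$ are the norms of $L^2(\mu)$ and $L^2(\mt)$. We
write $X_t=X(\cdot,t)$, $v_t=v(\cdot,t)$, and $T_\#\mu$ for a pushforward. The
norm in the proximal step is
\[
\|X\|_*^2:=\|X\|_\mt^2+\|X_1\|_\mu^2 .
\]
A function $f$ on $\bbR^d$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz, and
$\lambda$-convex if $f-\frac\lambda2|\cdot|^2$ is convex. An $L$-smooth function
is always $(-L)$-convex.

\section{Preliminaries}

\subsection{Trajectories and flows}
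\label{sec:flows}

The admissible trajectories are the elements of $H^1(0,1;L^2(\mu))$ that start
at the identity:
\[
C_X:=\Big\{X:\ X(x,t)=x+\int_0^t\partial_\tau X(x,\tau)\,\dd\tau,\quad
\partial_tX\in L^2(\mt)\Big\}.
\]
This affine space is complete for the distance $\|\partial_t(X-W)\|_\mt$, which
dominates $\sup_t\|X_t-W_t\|_\mu$.

The regular velocity fields form the class $C_v$ of Borel maps
$v:\bbR^d\times[0,1]\to\bbR^d$ such that
\[
\int_0^1\Big(\sup_B|v_t|+\Lip(v_t,B)\Big)\dd t<\infty
\qquad\text{for every closed ball }B .
\]
It contains the fields considered in~\cite{YLXC}, which are bounded and
Lipschitz in space on compact sets. We use the Cauchy--Lipschitz theorem in the
following form~\cite[Sec.~I.5]{Hale}. For $v\in C_v$ and $x\in\bbR^d$, the
problem
\[
\partial_tZ(x,t)=v(Z(x,t),t),\qquad Z(x,0)=x
\]
has a unique maximal, locally absolutely continuous solution, defined on an
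interval $I_x\subset[0,1]$. If this solution is bounded, then $I_x=[0,1]$. The
set $\{(x,t):t\in I_x\}$ is open in $\bbR^d\times[0,1]$, and $Z$ is continuous
on it. We call $Z$ the flow of $v$ and put $U_t:=\{x:t\in I_x\}$.

\subsection{Optimal control}

Throughout, $F,G:\bbR^d\to\bbR$ are $L$-smooth, and the cost of $X\in C_X$ is
\[
\calJ(X):=\frac12\|\partial_tX\|_\mt^2
+\int_0^1\!\!\int F(X_t)\,\dd\mu\,\dd t+\int G(X_1)\,\dd\mu .
\]
Since $\nabla F$ and $\nabla G$ grow at most linearly, $\calJ$ is finite and
continuous on $C_X$. When the couplings of an MFG are these fixed functions, its
Lagrangian solutions are exactly the minimizers of $\calJ$ over $C_X$.

\section{Method}

We recall the scheme of~\cite{YLXC}. Fix $0<\alpha<1/L$ and $X^{(0)}\in C_X$.
In~\cite{YLXC}, $X^{(0)}$ is the flow of an initial field, but we do not need
this. Iteration $\ell\ge0$ has three steps.
\begin{enumerate}
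\item Particle update:
\begin{equation}\label{eq:prox}
X^{(\ell+1/2)}:=\argmin_{W\in C_X}\
\calJ(W)+\frac1{2\alpha}\|W-X^{(\ell)}\|_*^2 .
\end{equation}
\item Flow matching: with $Y=X^{(\ell+1/2)}$, and minimizing over Borel fields,
\begin{equation}\label{eq:fm}
v^{(\ell+1)}\in\Argmin_{v}\
\int_0^1\|v_t(Y_t)-\partial_tY_t\|_\mu^2\,\dd t .
\end{equation}
\item Resampling:
\begin{equation}\label{eq:resample}
X^{(\ell+1)}:=\text{the flow of }v^{(\ell+1)} .
\end{equation}
\end{enumerate}

\section{Theory}

We state one lemma for the last two steps and one for the first, and then the
convergence theorem. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Descent by flow matching}

\begin{lemma}\label{lem:fm}
For every $Y\in C_X$, the regression~\eqref{eq:fm} has a minimizer. If a
minimizer $v$ belongs to $C_v$, then its flow $Z$ is defined on $[0,1]$ for
$\mu$-a.e.\ $x$, belongs to $C_X$, and satisfies
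\[
(Z_t)_\#\mu=(Y_t)_\#\mu\quad\text{for all }t\in[0,1],
\qquad \calJ(Z)\le\calJ(Y).
\]
\end{lemma}

The proof shows that, for a compact set $A$ of initial points, the law of $Y_t$
gives mass at least $\mu(A)$ to $Z_t(A)$. This one inequality is enough, because
a probability measure cannot dominate a different probability measure.

\subsection{Convergence rates}

\begin{lemma}\label{lem:prox}
Suppose $F,G$ are $\lambda$-convex, where $\lambda\ge-L$, and let
$0<\alpha<1/L$. For $X=X^{(\ell)}\in C_X$, problem~\eqref{eq:prox} has a unique
solution $Y$, and for all $W\in C_X$,
\begin{equation}\label{eq:three}
2\alpha\big(\calJ(Y)-\calJ(W)\big)
\le\|W-X\|_*^2-\|Y-X\|_*^2-(1+\lambda\alpha)\|W-Y\|_*^2 .
\end{equation}
If $X^*$ minimizes $\calJ$, then for all $W\in C_X$,
\begin{equation}\label{eq:growth}
\calJ(W)-\calJ(X^*)\ge\frac\lambda2\|W-X^*\|_*^2 .
\end{equation}
\end{lemma}

The two rates correspond to the choices $W=X$ and $W=X^*$ in~\eqref{eq:three}.

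\begin{theorem}[{\cite[Thm.~4.6]{YLXC}}]\label{thm:main}
Let $F,G$ be $L$-smooth, let $0<\alpha<1/L$, and suppose
$\calJ\ge\underline{\calJ}$ on $C_X$.

(i) If $v^{(\ell)}\in C_v$ at every iteration, then the
scheme~\eqref{eq:prox}--\eqref{eq:resample} is well defined in $C_X$, and for
every $K\ge1$,
\begin{equation}\label{eq:sublinear}
\min_{\ell\le K}\|X^{(\ell+1/2)}-X^{(\ell)}\|_*^2
\le\frac{2\alpha\big(\calJ(X^{(0)})-\underline{\calJ}\big)}{K}.
\end{equation}

(ii) If $F,G$ are $\lambda$-convex with $\lambda>0$ and $X^*$ minimizes $\calJ$,
then the iteration given by~\eqref{eq:prox} and $X^{(\ell+1)}:=X^{(\ell+1/2)}$
satisfies
\begin{equation}\label{eq:linear}
\|X^{(\ell)}-X^*\|_*^2\le(1+2\lambda\alpha)^{-\ell}\,\|X^{(0)}-X^*\|_*^2 .
\end{equation}
\end{theorem}

In~\cite{YLXC}, the rule in (ii) is printed as $X^{(\ell)}=X^{(\ell+1/2)}$; we
use the indexing of the proof given there. That rule skips the FM step. The same
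two lemmas also cover the scheme that keeps it.

\begin{corollary}\label{cor:full}
In the setting of Theorem~\ref{thm:main}(i), suppose that $F,G$ are
$\lambda$-convex with $\lambda>0$ and that $X^*$ minimizes $\calJ$. Then the
complete scheme~\eqref{eq:prox}--\eqref{eq:resample} satisfies
\[
\frac\lambda2\|X^{(\ell)}-X^*\|_*^2\le\calJ(X^{(\ell)})-\calJ(X^*)
\le(1+\lambda\alpha)^{-2\ell}\big(\calJ(X^{(0)})-\calJ(X^*)\big).
\]
\end{corollary}

\section{Discussion}

The convergence theorem does not require an equivalence between the Eulerian and
Lagrangian problems. The equivalence result~\cite[Thm.~4.3]{YLXC} is a separate
consequence of the same test function, as Appendix~\ref{app:euler} shows. The
limitations of~\cite{YLXC} remain: regularity of the fitted fields is assumed,
the updates are exact, and the rates concern costs that do not depend on the
population. Marginal preservation itself does not involve the costs, so that
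part of the proof is available for general MFGs.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:fm}}
\label{app:fm}

\begin{proof}
Write $\rho_t:=(Y_t)_\#\mu$.

\emph{Step 1: the regression is a projection.}
The square-integrable functions of the form $w(Y(x,t),t)$, with $w$ Borel, form
a closed subspace of $L^2(\mt)$, being an isometric copy of
$L^2(\dd\rho_t\,\dd t)$. Problem~\eqref{eq:fm} is the orthogonal projection of
$\partial_tY$ onto this subspace. Hence a minimizer exists, and every minimizer
$v$ satisfies
\begin{gather}
\int_0^1\!\!\int w_t(Y_t)\cdot\partial_tY_t\,\dd\mu\,\dd t
=\int_0^1\!\!\int w_t\cdot v_t\,\dd\rho_t\,\dd t
\quad\text{for all bounded Borel }w,\label{eq:normal}\\
\int_0^1\!\!\int|v_t|^2\,\dd\rho_t\,\dd t\le\|\partial_tY\|_\mt^2<\infty .
\label{eq:energy}
\end{gather}

\emph{Step 2: the barrier.}
Let $v\in C_v$, with $Z$ and $U_t$ as in Section~\ref{sec:flows}. We claim that
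\begin{equation}\label{eq:claim}
\mu(A)\le\rho_s\big(Z_s(A)\big)
\qquad\text{for every $s\in[0,1]$ and every compact }A\subset U_s .
\end{equation}
We may assume $A\ne\emptyset$. Choose a closed ball $B$ containing all points
within distance $1$ of the compact set $Z(A\times[0,s])$. For
$0<\varepsilon\le1$ and $t\in[0,s]$, put
\[
r(t):=\varepsilon\exp\Big(-\int_t^s\Lip(v_\tau,B)\,\dd\tau\Big).
\]
Cover $A$ by balls of radius $r(0)/2$ with centers $x_1,\dots,x_n\in A$, and let
$z_i(t):=Z(x_i,t)$. Take a smooth nondecreasing function $\chi$ equal to $0$ on
$(-\infty,\frac14]$ and to $1$ on $[1,\infty)$, and define
\begin{equation}\label{eq:barrier}
u(y,t):=\prod_{i=1}^n\chi\big(q_i(y,t)\big),
\qquad q_i(y,t):=\frac{|y-z_i(t)|^2}{r(t)^2}.
\end{equation}
Where $\chi'(q_i)\neq0$ we have $|y-z_i|<r\le1$, so $y,z_i\in B$. There, for
a.e.\ $t$,
\[
\partial_tq_i+v\cdot\nabla q_i
=\frac2{r^2}\Big[(y-z_i)\cdot\big(v_t(y)-v_t(z_i)\big)
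-\Lip(v_t,B)\,|y-z_i|^2\Big]\le0 .
\]
As $\chi,\chi'\ge0$, the product rule gives $\partial_tu+v\cdot\nabla u\le0$ for
a.e.\ $t$ and all $y$.

The gradient $\nabla u$ is bounded, and $|\partial_tu|$ is bounded by an
integrable function of $t$. Apply the chain rule to the absolutely continuous
function $t\mapsto u(Y(x,t),t)$, integrate in $x$, and use~\eqref{eq:normal}
with $w=\mathbf 1_{\{t\le s\}}\nabla u$. This yields
\begin{equation}\label{eq:identity}
\int u_s\,\dd\rho_s-\int u_0\,\dd\mu
=\int_0^s\!\!\int(\partial_tu+v\cdot\nabla u)\,\dd\rho_t\,\dd t ,
\end{equation}
whose right side is nonpositive. Now $0\le u\le1$, $u_0=0$ on $A$, and $u_s=1$
at distance at least $r(s)=\varepsilon$ from $Z_s(A)$. Therefore
\[
\rho_s\big\{y:\dist(y,Z_s(A))\ge\varepsilon\big\}
\le\int u_s\,\dd\rho_s\le\int u_0\,\dd\mu\le1-\mu(A).
\]
Since $Z_s(A)$ is closed, letting $\varepsilon\downarrow0$
proves~\eqref{eq:claim}.

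\emph{Step 3: conclusion.}
Let $E\subset\bbR^d$ be Borel. By~\eqref{eq:claim}, every compact subset of
$\{x\in U_s:Z_s(x)\in E\}$ has $\mu$-measure at most $\rho_s(E)$. Inner
regularity of $\mu$ gives
\begin{equation}\label{eq:dominate}
(Z_s)_\#(\mu|_{U_s})\le\rho_s\qquad\text{for all }s\in[0,1].
\end{equation}
By Tonelli's theorem, \eqref{eq:dominate} and~\eqref{eq:energy},
\begin{equation}\label{eq:flowenergy}
\int\!\!\int_{I_x}|\partial_tZ(x,t)|^2\,\dd t\,\dd\mu(x)
=\int_0^1\!\!\int_{U_t}|v_t(Z_t)|^2\,\dd\mu\,\dd t
\le\int_0^1\!\!\int|v_t|^2\,\dd\rho_t\,\dd t<\infty .
\end{equation}
So $\mu$-almost every trajectory has finite length, hence is bounded, hence is
defined on $[0,1]$; and $Z\in C_X$. Both sides of~\eqref{eq:dominate} are now
probability measures, so they are equal. Thus the $F$ and $G$ terms of
$\calJ(Z)$ and $\calJ(Y)$ agree, while \eqref{eq:flowenergy}
and~\eqref{eq:energy} give $\|\partial_tZ\|_\mt\le\|\partial_tY\|_\mt$.
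\end{proof}

\subsection{Proof of Lemma~\ref{lem:prox}}

\begin{proof}
Let $\Psi(W):=\calJ(W)+\frac1{2\alpha}\|W-X\|_*^2$ and
$\kappa:=\lambda+1/\alpha>0$. The functional $\Psi$ is continuous. It is bounded
below, because
$F(y)+\frac1{2\alpha}|y-a|^2\ge F(a)-\frac1{2\kappa}|\nabla F(a)|^2$, the same
holds for $G$, and these bounds are integrable at $a=X(x,t)$ and $a=X(x,1)$,
respectively. Integrating the pointwise convexity inequalities gives, for
$V,W\in C_X$ and $0<\theta<1$,
\[
\Psi\big((1-\theta)V+\theta W\big)\le(1-\theta)\Psi(V)+\theta\Psi(W)
-\frac{\theta(1-\theta)}2
\Big(\|\partial_t(V-W)\|_\mt^2+\kappa\|V-W\|_*^2\Big).
\]
With $\theta=\frac12$, this shows that every minimizing sequence is Cauchy in
$C_X$. So $\Psi$ has a unique minimizer $Y$. Next take $V=Y$, bound the left
side below by $\Psi(Y)$, divide by $\theta$, and let $\theta\downarrow0$. We get
$\Psi(W)-\Psi(Y)\ge\frac\kappa2\|W-Y\|_*^2$, which is~\eqref{eq:three}. The
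displayed inequality also holds with $(\calJ,\lambda)$ in place of
$(\Psi,\kappa)$, and the same limit at $V=X^*$ gives~\eqref{eq:growth}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(i) By induction, Lemma~\ref{lem:prox} with $\lambda=-L$ and
Lemma~\ref{lem:fm} show that all iterates exist in $C_X$. Taking $W=X^{(\ell)}$
in~\eqref{eq:three}, dropping the last term, and then applying
Lemma~\ref{lem:fm}, we obtain
\[
\|X^{(\ell+1/2)}-X^{(\ell)}\|_*^2
\le2\alpha\big(\calJ(X^{(\ell)})-\calJ(X^{(\ell+1/2)})\big)
\le2\alpha\big(\calJ(X^{(\ell)})-\calJ(X^{(\ell+1)})\big).
\]
The sum of the left side over all $\ell\ge0$ is therefore at most
$2\alpha(\calJ(X^{(0)})-\underline{\calJ})$, which implies~\eqref{eq:sublinear}.

(ii) Take $W=X^*$ in~\eqref{eq:three}, where now $Y=X^{(\ell+1)}$.
By~\eqref{eq:growth}, the left side is at least $\lambda\alpha\|Y-X^*\|_*^2$.
Hence
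\[
(1+2\lambda\alpha)\|X^{(\ell+1)}-X^*\|_*^2\le\|X^{(\ell)}-X^*\|_*^2 ,
\]
and~\eqref{eq:linear} follows by iteration.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:full}}

\begin{proof}
Write $X=X^{(\ell)}$, $Y=X^{(\ell+1/2)}$, $a=\|Y-X\|_*$ and $b=\|Y-X^*\|_*$.
Since $\|X^*-X\|_*\le a+b$, inequality~\eqref{eq:three} with $W=X^*$ and with
$W=X$ gives
\[
2\alpha\big(\calJ(Y)-\calJ(X^*)\big)\le2ab-\lambda\alpha b^2
\le\frac{a^2}{\lambda\alpha},
\qquad
2\alpha\big(\calJ(X)-\calJ(Y)\big)\ge(2+\lambda\alpha)a^2 .
\]
Eliminating $a^2$ yields
$\calJ(X)-\calJ(X^*)\ge(1+\lambda\alpha)^2(\calJ(Y)-\calJ(X^*))$. By
Lemma~\ref{lem:fm}, $\calJ(X^{(\ell+1)})\le\calJ(Y)$, and the upper bound
follows by iteration. The lower bound is~\eqref{eq:growth}.
\end{proof}

\section{The Eulerian formulation}
\label{app:euler}

Nothing above depends on this appendix. Consider pairs $(\rho,v)$ in which
$\rho$ is an $AC^2$ curve in $(\calP_2(\bbR^d),W_2)$ with $\rho_0=\mu$, the
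equation $\partial_t\rho+\nabla\cdot(\rho v)=0$ holds in distributions, and
$\mathcal R(\rho,v):=\frac12\int_0^1\!\int|v_t|^2\dd\rho_t\dd t$ is finite. Let
$\mathcal H$ be any functional of the curve $\rho$. The Eulerian problem
minimizes $\mathcal R(\rho,v)+\mathcal H(\rho)$ over these pairs. The Lagrangian
problem minimizes
$\frac12\|\partial_tX\|_\mt^2+\mathcal H(t\mapsto(X_t)_\#\mu)$ over $C_X$.

\begin{proposition}
Let $(\rho^*,v^*)$ be an Eulerian minimizer with $v^*\in C_v$. Then the flow of
$v^*$ is a Lagrangian minimizer with marginals $\rho^*_t$, and the two minimum
values agree. Moreover, FM turns every Lagrangian minimizer into an Eulerian
one.
\end{proposition}

Part (i) of~\cite[Thm.~4.3]{YLXC} is the case where $\mathcal H$ is the sum of
the interaction and terminal costs with the population frozen at $\rho^*$. Part
(ii) is the case where $\mathcal H$ is the sum of their potentials.

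\begin{proof}
Given $Y\in C_X$, let $\rho_t=(Y_t)_\#\mu$ and let $v$ solve~\eqref{eq:fm}. Then
$W_2(\rho_s,\rho_t)\le\int_s^t\|\partial_\tau Y_\tau\|_\mu\dd\tau$ for $s\le t$.
The chain rule and~\eqref{eq:normal} give~\eqref{eq:identity} for all smooth
compactly supported test functions, which is the continuity equation. So
$(\rho,v)$ is admissible, and by~\eqref{eq:energy} it costs no more than $Y$.

Conversely, the continuity equation and the continuity of $\rho^*$
give~\eqref{eq:identity} for $(\rho^*,v^*)$ and all test functions in
$C_c^\infty(\bbR^d\times[0,s])$. Build $u$ from $v^*$ as in~\eqref{eq:barrier}.
Approximating $(z_1,\dots,z_n,r)$ in $W^{1,1}(0,s)$ by smooth curves extends the
identity to $1-u$, and hence to $u$. In Steps 2 and 3 of
Appendix~\ref{app:fm}, the existence and the marginals of the flow were derived
from this identity and finiteness of the dynamic cost alone. Thus the flow of
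$v^*$ lies in $C_X$ and has marginals $\rho^*_t$, so it has the same cost as
$(\rho^*,v^*)$. Together with the first paragraph, this proves all the
assertions.
\end{proof}

\end{document}
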